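# Identification and Testing of Feedback Loops in Bi-Directional MR with Some Invalid Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

When bi-directional Mendelian randomization (MR) finds effects in both directions, the result is usually read as a feedback loop. The same estimates arise if X causes Y in some people, Y causes X in the others, and nobody has a loop. We determine when the two situations can be told apart, allowing arbitrary nonlinearity, heterogeneity and confounding, and unknown invalid instruments. For continuous phenotypes we derive the sharp identified set for the fraction of individuals with a loop. It has a closed form when each direction has one binary instrument.

We then find the sample size needed to certify feedback when the data follow the usual linear model with polygenic cross-trait signal h. Its logarithm is an explicit variational quantity up to o(h⁻²), and this quantity has order h⁻² under Gaussian noise. If the valid variants are known to act additively, the optimal sample size has order h⁻⁴. It can rise to order g·h⁻⁴ when any fixed fraction of the g variants may be invalid.

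## 1 Introduction

MR uses genetic variants as instrumental variables (IVs) for a pair of phenotypes X and Y. Bi-directional MR estimates both the effect of X on Y and the effect of Y on X. Two nonzero estimates admit two explanations:

- **E1. [Feedback]** Both effects operate in the same individuals.
- **E2. [Mixture]** Each individual has at most one of the effects, and the direction varies across the population.

The difference matters for intervention. Under E1, a change in X returns to X through Y and is amplified or damped. Under E2 it never returns, and the phenotype worth treating depends on the patient.

Three lines of work are relevant. The first identifies bi-directional effects in the presence of invalid IVs. Xie et al. (2024), our starting point, do so from two unknown valid IVs per direction. Darrous et al. (2021), Li and Ye (2025), and Mo and Zhao (2026) use other restrictions on the genetic effects. These models give everyone the same causal coefficients, so they exclude E2 by assumption.

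The second line admits heterogeneity. It includes simultaneous equations with heterogeneous responses (Angrist et al., 2000; Masten, 2018) and causal discovery from mixtures of acyclic graphs (Saeed et al., 2020; Strobl, 2023; Varıcı et al., 2024). The idea that a mixture can produce apparent cycles comes from the latter work.

The third line is in quantum foundations, where *causal inequalities* separate two-way signalling from mixtures of one-way signalling (Oreshkov et al., 2012). Branciard et al. (2016) found all such inequalities for binary inputs and outputs by computer enumeration. Rosset et al. (2020) studied their liftings to larger output sets, and Gogioso and Pinzani (2023) studied the fraction of a distribution that has a definite causal order. We use these ideas. To our knowledge they have not been connected to MR.

Our contributions are as follows.

1. We give a necessary and sufficient condition for the data to imply feedback, and sharp bounds on its prevalence (Theorem 1).
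2. For binary instruments we solve the bound in closed form (Theorem 2). This also shows that the two inequality families of Branciard et al. are complete for any number of outputs.
3. We find the exact exponent of the sample size needed to certify feedback, and a test that attains it without knowing which IVs are valid (Theorem 3).
4. We show that additive genetic effects make the sample size polynomial, and we determine the cost of invalid IVs in that case (Theorem 4).

## 2 Model Definition and Linear Benchmark

### 2.1 Heterogeneous Bi-directional MR Models

We observe independent copies of $(X,Y,G)$, where $X,Y\in\mathbb R$ and $G\in\{0,1,2\}^g$. They satisfy

$$X=f_X(Y,G,U),\qquad Y=f_Y(X,G,U),\qquad U\perp\!\!\!\perp G. \tag{1}$$

The variable $U$ has arbitrary dimension and contains everything unmeasured about an individual. All functions and events are taken to be measurable. If (1) has several solutions, any of them may be observed.

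An individual $u$ *has a loop* if $f_X(\cdot,\cdot,u)$ depends on $y$ and $f_Y(\cdot,\cdot,u)$ depends on $x$. The *prevalence of feedback* is $\Lambda=\Pr(U\text{ has a loop})$. A model is *loop-free* if $\Lambda=0$.

Let $\mathcal F$ be a given family of *candidate pairs* $(\mathcal A,\mathcal B)$ of disjoint nonempty sets of variants.

**Assumption 1 (Valid IV Sets).** For some $(\mathcal A,\mathcal B)\in\mathcal F$, the variants in $\mathcal A$ do not enter $f_Y$, and those in $\mathcal B$ do not enter $f_X$.

Thus $\mathcal A$ is valid for $X\to Y$ and $\mathcal B$ is valid for $Y\to X$. The other variants are unrestricted. Known valid sets correspond to $|\mathcal F|=1$. The two-valid-IV rule corresponds to all pairs with $|\mathcal A|,|\mathcal B|\ge2$.

**Assumption 2 (Continuous Phenotypes).** For each $z$ in the support of $G$, the law $P_z$ of $(X,Y)$ given $G=z$ has a Lebesgue density $p_z$.

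***Goal.*** We ask which values of $\Lambda$ are compatible with the observed law, and how many samples are needed to rule out $\Lambda=0$.

### 2.2 The Linear Model

Our benchmark is the standard model

$$X=\beta_{Y\to X}Y+\gamma_X^\top G+\varepsilon_X,\qquad Y=\beta_{X\to Y}X+\gamma_Y^\top G+\varepsilon_Y .$$

Both effects are nonzero and their product is not one, so $\Lambda=1$. Linear effects of $G$ on confounders are absorbed into $\gamma_X$ and $\gamma_Y$. With $\bar G=G-EG$, the reduced form is

$$(X,Y)=(\pi_X^\top\bar G,\ \pi_Y^\top\bar G)+e, \tag{2}$$

where $e$ is independent of $G$ and has density $p$. For a candidate pair, define the *cross-trait scores* and their variances by

$$\theta_1(G)=\sum_{j\in\mathcal B}\pi_{Xj}\bar G_j,\qquad \theta_2(G)=\sum_{j\in\mathcal A}\pi_{Yj}\bar G_j,\qquad \sigma_i^2=\operatorname{Var}\theta_i(G).$$

If the pair is valid, then $\pi_{Yj}=\beta_{X\to Y}\pi_{Xj}$ on $\mathcal A$ and $\pi_{Xj}=\beta_{Y\to X}\pi_{Yj}$ on $\mathcal B$.

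We say that $e$ has a *Gaussian component* if $e=\zeta+(\tau_1N_1,\tau_2N_2)$. Here $\tau_i>0$, the $N_i$ are independent standard normals, and $\zeta$ is an arbitrary independent vector.

## 3 Identifiability of Feedback

### 3.1 A Motivating Example

Take a valid pair in (2), let $\omega=\pm1$ be an independent fair sign, and consider

$$(X,Y)=(\pi_X^\top\bar G,\ \pi_Y^\top\bar G)+\omega\,(-\theta_1(G),\theta_2(G))+e. \tag{3}$$

**Observation 1.** This population is loop-free. If $\omega=1$, then $X$ does not involve $G_{\mathcal B}$, and $Y-2\beta_{X\to Y}X$ does not involve $G_{\mathcal A}$. So the individual follows a one-directional linear model with effect $2\beta_{X\to Y}$. If $\omega=-1$, the direction is reversed and the effect is $2\beta_{Y\to X}$.

**Observation 2.** Models (2) and (3) have the same regression of $(X,Y)$ on $G$. Every two-stage least squares estimate therefore has the same limit in both. The same zero-correlation constraints of Xie et al. (2024) also hold in both.

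Evidence of feedback must therefore come from other features of the distribution. We now describe all such evidence.

### 3.2 Main Identification Results

Fix a candidate pair and write a genotype as $z=(a,b,c)$, with $a=z_{\mathcal A}$, $b=z_{\mathcal B}$, and $c$ the rest. Genotypes with the same $(a,c)$ form a *row*. Those with the same $(b,c)$ form a *column*. In general, an *array* is a finite family of densities $(p_z)$ whose index set is partitioned into rows and also into columns.

**Definition 1 (Feedback Index).** *Weights* for an array are Borel functions $s_z,t_z:\mathbb R\to[0,1]$ such that

- $\sum_{z\in R}s_z$ is a constant $\alpha_R$ for each row $R$, and $\sum_R\alpha_R=1$;
- $\sum_{z\in C}t_z$ is a constant $\alpha'_C$ for each column $C$, and $\sum_C\alpha'_C=1$.

Their *cost* is $\sum_zE_{P_z}\max\{s_z(X),t_z(Y)\}$. The *feedback index* $\Psi\in[0,1]$ is one minus the infimum of the cost.

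A *split* of an array consists of nonnegative functions $p_z^\to,p_z^\leftarrow$ with $p_z^\to+p_z^\leftarrow\le p_z$, subject to two conditions. The $x$-marginal of $p_z^\to$ depends only on the row of $z$, and its mass $q$ is the same for all $z$. The $y$-marginal of $p_z^\leftarrow$ depends only on the column of $z$, and its mass $q'$ is the same for all $z$.

**Proposition 1 (Duality).** The maximum of $q+q'$ over splits is attained and equals $1-\Psi$.

Write $\Psi_{\mathcal A,\mathcal B}$ for the index of the observed array. The next result is sharp in the sense of Balke and Pearl (1997).

**Theorem 1 (Identified Set for the Prevalence of Feedback).** Under Assumptions 1 and 2, the set of values of $\Lambda$ compatible with the law of $(X,Y,G)$ is exactly

$$\Big[\min_{(\mathcal A,\mathcal B)\in\mathcal F}\Psi_{\mathcal A,\mathcal B},\ 1\Big].$$

Every value is attained by a model in which (1) has a unique solution. In particular, the data imply feedback if and only if $\Psi_{\mathcal A,\mathcal B}>0$ for every candidate pair.

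Now consider a $2\times2$ array $(P_{ij})$, with row $i\in\{0,1\}$ and column $j\in\{0,1\}$. For Borel sets $A_0,A_1,B_0,B_1$, put

$$W=P_{00}(A_0\times B_0)+P_{11}(A_1\times B_1)+P_{01}(A_0^c\times B_1^c)+P_{10}(A_1^c\times B_0^c).$$

Define $V_4=\tfrac12\sup W-1$ and

$$V_3=\max_{i,j}\ \sup_{A,B}\ \big\{P_{ij}(A\times B)-P_{i,1-j}(X\in A)-P_{1-i,j}(Y\in B)\big\}.$$

**Theorem 2 (Closed Form).** For every $2\times2$ array, $\Psi=\max\{V_3,V_4\}$. Moreover, $\Psi=0$ if and only if $W\le2$ for all choices of the four sets.

For binary outputs, $V_4\le0$ and $V_3\le0$ are the "guess your neighbour's input" inequality and its lazy variant (Branciard et al., 2016). Theorem 2 shows that they are complete and that their violations give the exact bound. In a larger array, every $2\times2$ subarray gives a lower bound on $\Psi$.

We next apply these results to the linear model. A finite set $\Theta\subset\mathbb R^2$ defines the array $(p(\cdot-\theta))_{\theta\in\Theta}$, in which rows share $\theta_2$ and columns share $\theta_1$. Let $\Psi(\Theta)$ be its index. Call a subset of $\mathbb R^2$ *silent* if all its nonempty finite subsets have index zero. Let $\Phi$ be the standard normal distribution function, and put $\kappa=\Phi^{-1}(2/3)\approx0.4307$.

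**Proposition 2 (Required Instrument Strength).** Consider model (2) and a candidate pair.

1. If $\Theta$ is silent, some loop-free model in which this pair is valid reproduces $P_z$ for every $z$ with $\theta(z)\in\Theta$.
2. If $e$ has a Gaussian component, then $[-\kappa\tau_1,\kappa\tau_1]\times[-\kappa\tau_2,\kappa\tau_2]$ is silent.
3. If $\log p$ is $L$-Lipschitz and $L\delta\le0.4$, then $[-\delta,\delta]^2$ is silent. Suppose also that the pair is valid in (2) and that $\theta(G)$ always lies in this square. Then the loop-free model can give each direction to half of the population, with strictly monotone responses. Their slopes are $2\beta_{X\to Y}(1+O(L\delta))$ and $2\beta_{Y\to X}(1+O(L\delta))$.
4. In any array, suppose two $X$-marginals in one row are at total variation distance $T_X$, and two $Y$-marginals in one column are at distance $T_Y$. Then $\Psi\ge T_X+T_Y-1$.

So weak instruments can leave a population in which everyone has a loop exactly indistinguishable from one in which nobody does. Part 3 shows that this need not involve irregular responses. Part 4 shows that the lower bound tends to one as the instruments become strong.

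**Example 1.** Let $e\sim N(0,I_2)$ and $\Theta=\{-\mu,\mu\}^2$. Then $\Psi(\Theta)>0$ if and only if $\mu>\Phi^{-1}(2^{-1/2})\approx0.545$.

## 4 Testing Algorithm

In this section the alternative is a linear model (2) satisfying Assumption 1. The null consists of all loop-free models that satisfy Assumption 1 and have the same law of $G$.

**Assumption 3 (Independent Variants).** The variants are independent, and $h\le\sigma_1,\sigma_2\le Kh$ for every candidate pair, where $K$ is a constant and $0<h\le1$.

> **Algorithm 1 (Certifying Feedback)**
>
> *Step I.* For each candidate pair, estimate a contrast that cannot be positive if that pair is valid and the model is loop-free.
>
> *Step II.* Declare feedback if every estimate exceeds a positive threshold.

### 4.1 Step I: Constructing the Contrasts

Put $\tilde X=X-\sum_{j\notin\mathcal B}\pi_{Xj}\bar G_j$ and $\tilde Y=Y-\sum_{j\notin\mathcal A}\pi_{Yj}\bar G_j$. Under (2) we have $(\tilde X,\tilde Y)=\theta(G)+e$. Choose a finite $\Theta$, weights for it, and a radius $\delta$ for which the conditioning events below have positive probability. Define

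$$D=1-\sum_{\theta\in\Theta}E\big[\max\{s_\theta(\tilde X),t_\theta(\tilde Y)\}\ \big|\ \|\theta(G)-\theta\|_\infty<\delta\big]. \tag{4}$$

A simpler contrast is available under the following restriction.

**Assumption 4 (Additive Valid Variants).** For a pair as in Assumption 1 and constant vectors $\eta_X,\eta_Y$,

$$f_X=\eta_X^\top a+f_X^0(y,c,u),\qquad f_Y=\eta_Y^\top b+f_Y^0(x,c,u).$$

Causal effects and invalid variants remain unrestricted. With $S_{\mathcal A}=\theta_2(G)/\sigma_2$ and $S_{\mathcal B}=\theta_1(G)/\sigma_1$, define

$$D_{\rm add}=E[XYS_{\mathcal A}S_{\mathcal B}]-E[XS_{\mathcal A}]\,E[YS_{\mathcal B}]. \tag{5}$$

Products of centred instruments were used for effect estimation by Sun et al. (2023).

**Proposition 3 (Validity of the Contrasts).** Suppose the variants are independent, the model is loop-free, and the pair is valid. Then $D\le0$. If Assumption 4 holds for this pair and second moments are finite, then $D_{\rm add}=0$. In model (2), $D_{\rm add}=\sigma_1\sigma_2$ for every candidate pair.

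The first two conclusions hold whatever coefficients $\pi$ and weights are used to build the contrasts.

### 4.2 Step II: Combining the Candidate Pairs

Under the null, at least one candidate pair is valid and has a nonpositive contrast. Requiring all estimates to be large therefore controls the level without selecting IVs. We estimate (4) by sample means within each conditioning event. We estimate the three expectations in (5) by medians of means. The thresholds are given in the proofs.

### 4.3 Optimality of the Algorithm

Let $n^*$ be the least sample size at which some test rejects with probability at least $2/3$ under the alternative and at most $1/3$ throughout the null. The test may depend on the alternative. Define

$$J_\sigma(\theta)=\frac{\theta_1^2}{2\sigma_1^2}+\frac{\theta_2^2}{2\sigma_2^2},\qquad I(\sigma)=\inf_{\Theta\text{ finite},\ \Psi(\Theta)>0}\ \max_{\theta\in\Theta}J_\sigma(\theta),\qquad I^*=\max_{\mathcal F}I(\sigma).$$

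**Theorem 3 (Exact Exponent).** Fix any density $p$. Consider a sequence of linear models satisfying Assumption 3, with $h\to0$, $\max_j(|\pi_{Xj}|+|\pi_{Yj}|)=o(h^2)$ and $\log g=o(h^{-2})$. Then

$$\log n^*=I^*+o(h^{-2}),$$

and Algorithm 1 with contrast (4) attains this exponent.

We always have $I^*=O(h^{-2})$. If $e$ has a Gaussian component or $\log p$ is Lipschitz, then $I^*\asymp h^{-2}$. For Gaussian $e$ with unit variances and correlation $\rho$,

$$0.092\,(1-|\rho|)\le h^2I(h,h)\le0.228 .$$

**Remark 1.** The lower bound is severe at realistic strengths. Take $e\sim N(0,I_2)$, independent $\mathrm{Binomial}(2,1/2)$ variants, known valid sets, and $\sigma_1=\sigma_2=h$. Appendix A.6 gives the non-asymptotic bound $n^*\ge\frac1{12}\exp(\kappa^2/2h^2)$. Causal effects of $0.2$ and valid-IV scores of variance $0.05$ give $h^2=0.002$, and hence $n^*>10^{19}$. By comparison, $O(h^{-2})$ samples detect both cross-trait associations.

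Now restrict the null further by Assumption 4 and by $EX^8+EY^8\le K_0$, for a sufficiently large constant $K_0$. Let $n^*_{\rm add}$ be the resulting sample size.

**Theorem 4 (Additive Variants and the Cost of Invalid IVs).** Suppose Assumption 3 holds, $E\|e\|^8<\infty$, $\|\pi_X\|_2+\|\pi_Y\|_2\le K$, and all entries of $\pi_X,\pi_Y$ are at most $Kh$ in absolute value. The following hold, with constants that do not depend on $g$ or $h$.

1. Algorithm 1 with contrast (5) gives $n^*_{\rm add}\le Ch^{-4}\log(2|\mathcal F|)$.
2. If $e$ has a Gaussian component, then $n^*_{\rm add}\ge ch^{-4}$. Hence $n^*_{\rm add}\asymp h^{-4}$ when the valid sets are known.
3. Fix the two causal effects and an integer $r\ge2$, and let $e\sim N(0,I_2)$. Take $g=2k$ variants with law $\mathrm{Binomial}(2,1/2)$, where $r$ divides $k$. Let $k$ of them be valid for each direction, all with the same direct effect. Let $\mathcal F$ consist of the pairs obtained by deleting at most $k/r$ variants from each group. Then, for all sufficiently small $h$,
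$$n^*_{\rm add}\asymp g\,h^{-4}.$$

Thus allowing even one percent of the variants to be invalid can multiply the required sample size by a factor of order $g$.

## 5 Discussion

*Dependent variants.* Section 3 allows arbitrary linkage disequilibrium. The identified set depends on the law of $G$ only through its support. Independence is used only in Section 4.

*Directions that change with genotype.* One could enlarge the null by requiring only that each individual lacks one arrow at each genotype. Fix $(c,u)$. If $f_X$ depended on $y$ for some $a$, and $f_Y$ on $x$ for some $b$, both arrows would be present at $(a,b,c)$. So the direction is fixed given $(c,u)$. The proof of Proposition 3 conditions on $(c,u)$, and both tests remain valid for this larger null.

*Limitations.* For discrete phenotypes the lower bound of Theorem 1 remains valid, but we do not claim that it is sharp. The constant in Theorem 3 is characterized and bounded, but not evaluated in closed form. The optimal tests are tuned to the alternative. Tuning them on an independent sample preserves their validity, but we have not analyzed the resulting power.

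## 6 Conclusion

Effects in both directions do not by themselves establish a feedback loop. We characterized exactly what MR data imply about the prevalence of loops, and how many samples are needed to show that it is positive. With weak instruments and Gaussian noise that number is exponential. Additivity of the valid variants makes it polynomial, through one moment identity per candidate pair.

## References

- Angrist, J., Graddy, K., and Imbens, G. (2000). The interpretation of instrumental variables estimators in simultaneous equations models with an application to the demand for fish. *Rev. Econ. Stud.* 67.
- Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *JASA* 92.
- Bonet, B. (2001). Instrumentality tests revisited. *UAI*.
- Border, K. (1991). Implementation of reduced form auctions: a geometric approach. *Econometrica* 59.
- Branciard, C., Araújo, M., Feix, A., Costa, F., and Brukner, Č. (2016). The simplest causal inequalities and their violation. *New J. Phys.* 18.
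- Darrous, L., Mounier, N., and Kutalik, Z. (2021). Simultaneous estimation of bi-directional causal effects and heritable confounding from GWAS summary statistics. *Nat. Commun.* 12.
- Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*. Springer.
- Gogioso, S. and Pinzani, N. (2023). The geometry of causality. arXiv:2303.09017.
- Gunsilius, F. (2021). Nontestability of instrument validity under continuous treatments. *Biometrika* 108.
- Li, S. and Ye, T. (2025). A focusing framework for testing bi-directional causal effects in Mendelian randomization. *JRSS B* 87.
- Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.* 19.
- Masten, M. (2018). Random coefficients on endogenous variables in simultaneous equations models. *Rev. Econ. Stud.* 85.
- Mo, L. and Zhao, Q. (2026). Identification and inference of bi-directional causal effects in Mendelian randomization without instrument selection. arXiv:2611.18291.
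- Oreshkov, O., Costa, F., and Brukner, Č. (2012). Quantum correlations with no causal order. *Nat. Commun.* 3.
- Rosset, D., et al. (2020). Algebraic and geometric properties of local transformations. arXiv:2004.09405.
- Saeed, B., Panigrahi, S., and Uhler, C. (2020). Causal structure discovery from distributions arising from mixtures of DAGs. *ICML*.
- Sampford, M. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24.
- Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.
- Strobl, E. (2023). Causal discovery with a mixture of DAGs. *Mach. Learn.* 112.
- Sun, B., Liu, Z., and Tchetgen Tchetgen, E. (2023). Semiparametric efficient G-estimation with invalid instrumental variables. *Biometrika* 110.
- Varıcı, B., Katz-Rogozhnikov, D., Wei, D., Sattigeri, P., and Tajer, A. (2024). Interventional causal discovery in a mixture of DAGs. arXiv:2406.08666.
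- Xie, F., Yao, Z., Xie, L., Zeng, Y., and Geng, Z. (2024). Identification and estimation of the bi-directional MR with some invalid instruments. arXiv:2407.07933.

## Appendix A: Proofs

Let $\varphi$ be the standard normal density and $\lambda=\varphi/(1-\Phi)$. We use that $0<\lambda'<1$ and $\lambda''>0$ (Sampford, 1953). Since $(\log\lambda)'(x)=\lambda(x)-x$, the function $\lambda$ is also log-concave.

### A.1 Proof of Proposition 1

For any split and any weights, the cost is at least

$$\sum_z\int s_z(x)p_z^\to+\sum_z\int t_z(y)p_z^\leftarrow=q\sum_R\alpha_R+q'\sum_C\alpha'_C=q+q'.$$

For the converse, let $w=(w_z)$ range over measurable functions $\mathbb R^2\to[0,1]$. These form a convex, weak-* compact subset of a product of $L^\infty$ spaces. The cost is the maximum over $w$ of

$$H(s,t;w)=\sum_z\int\{w_zs_z+(1-w_z)t_z\}p_z .$$

The function $H$ is affine and norm continuous in $(s,t)$, and affine and weak-* continuous in $w$. Sion's minimax theorem permits exchanging the infimum and maximum of such a function when both sets are convex and one is compact. So some $w$ satisfies $\inf_{s,t}H(s,t;w)=1-\Psi$.

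Put $m_z=\int w_zp_z\,dy$ and $m'_z=\int(1-w_z)p_z\,dx$. Minimizing pointwise within each row and column, and then over $\alpha$ and $\alpha'$, gives $1-\Psi=q+q'$ with

$$q=\min_R\int\min_{z\in R}m_z,\qquad q'=\min_C\int\min_{z\in C}m'_z .$$

Let $m_R$ be $\min_{z\in R}m_z$, scaled down to have mass $q$. For $z\in R$ set $p_z^\to=w_zp_z\,m_R/m_z$, with $0/0=0$. Its $x$-marginal is $m_R$, and $p_z^\to\le w_zp_z$. Define $p_z^\leftarrow\le(1-w_z)p_z$ in the same way. This is a split of mass $1-\Psi$. ∎

### A.2 Proof of Theorem 1

*Lower bound.* Take a compatible model and a valid pair. Let $\mathcal U_\to$ be the set of $u$ for which $f_X$ does not depend on $y$. Let $\mathcal U_\leftarrow$ contain the remaining individuals without a loop.

On $\mathcal U_\to$, $X$ is a function of $(a,c,u)$. On $\mathcal U_\leftarrow$, $Y$ is a function of $(b,c,u)$. Since $U\perp\!\!\!\perp G$, the laws of $(X,Y)$ given $G=z$, restricted to these two events, form a split of mass $1-\Lambda$. Hence $\Lambda\ge\Psi_{\mathcal A,\mathcal B}$.

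*Attainment.* Fix any candidate pair and an optimal split. We use the fact that a continuous exposure can encode its instrument, which also underlies Bonet (2001) and Gunsilius (2021). The variable $U$ records one of three types and a table of phenotype values. Table entries not specified by the observed array are independent standard normals.

*Type $\to$, with probability $q$.* Independently for each row, draw $x_{(a,c)}$ from the normalized $x$-marginal of $p_z^\to$. For each $z=(a,b,c)$, draw $y_z$ from the conditional law of $p_z^\to$ given $x_{(a,c)}$. The values $x_{(a,c)}$ are almost surely distinct. Set

$$f_X(y,a,c,u)=x_{(a,c)},\qquad f_Y(x,b,c,u)=y_{(a,b,c)}\ \text{ if }x=x_{(a,c)}\text{ for some }a,$$

and $f_Y=0$ otherwise. These functions satisfy Assumption 1, have no loop, and contribute $p_z^\to$ at genotype $z$.

*Type $\leftarrow$, with probability $q'$.* This is symmetric.

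*Loop type, with probability $\Psi$.* Independently for each $z$, draw $(x_z,y_z)$ from $(p_z-p_z^\to-p_z^\leftarrow)/\Psi$. The $x_z$ are almost surely distinct, and so are the $y_z$. Set

- $f_X(y,a,c,u)=x_{(a,b,c)}$ if $y=y_{(a',b,c)}$ for some $(a',b)$, and $x_{(a,0,c)}$ otherwise;
- $f_Y(x,b,c,u)=y_{(a,b,c)}$ if $x=x_{(a,b',c)}$ for some $(a,b')$, and $y_{(0,b,c)}$ otherwise.

At genotype $z=(a,b,c)$, any solution has $X=x_{(a,b',c)}$ for some $b'$. Thus $Y=y_z$, and then $X=x_z$. So $(x_z,y_z)$ is the unique solution, and the individual has a loop.

The three types together reproduce every $p_z$, with $\Lambda=\Psi$. Applying the last construction to $p_z$ itself gives $\Lambda=1$. Mixing the two models gives all values in between. ∎

### A.3 Proof of Theorem 2 and Example 1

*Lower bound.* Take $s_{ij}=1_{A^c}$, $s_{i,1-j}=1_A$, $t_{ij}=1_{B^c}$, $t_{1-i,j}=1_B$, and all other weights zero. This gives $\Psi\ge V_3$.

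Next, whenever $A\times B$ is the rectangle attached to $P_{ij}$ in $W$, take $s_{ij}=\frac121_{A^c}$ and $t_{ij}=\frac121_{B^c}$. These are weights with cost $2-W/2$. So $\Psi\ge V_4$.

*Upper bound.* Take any weights and put $M_{ij}=\max\{s_{ij}(X),t_{ij}(Y)\}$. For $\tau\in\mathbb R$ define the thresholds

$$\tau_{00}=\tau,\quad\tau_{01}=\alpha_0-\tau,\quad\tau_{10}=\alpha'_0-\tau,\quad\tau_{11}=\alpha_1-\alpha'_0+\tau .$$

They have the same row sums as $s$ and the same column sums as $t$. Let $A_i=\{s_{ii}\le\tau_{ii}\}$ and $B_i=\{t_{ii}\le\tau_{ii}\}$. Then

$$A_0^c=\{s_{01}<\tau_{01}\},\quad B_1^c=\{t_{01}<\tau_{01}\},\quad A_1^c=\{s_{10}<\tau_{10}\},\quad B_0^c=\{t_{10}<\tau_{10}\}.$$

For these sets,

$$W(\tau)=P_{00}(M_{00}\le\tau_{00})+P_{01}(M_{01}<\tau_{01})+P_{11}(M_{11}\le\tau_{11})+P_{10}(M_{10}<\tau_{10}).$$

For real $k,l,\alpha$ we have $\int\{1(k\le\tau)+1(l<\alpha-\tau)-1\}\,d\tau=\alpha-k-l$. Applying this to each row gives

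$$1-\text{cost}=\int_{\mathbb R}\{W(\tau)-2\}\,d\tau .$$

Let $\ell=\min\{\alpha_0,\alpha_1,\alpha'_0,\alpha'_1\}$. The largest of these four numbers is $1-\ell$. There are three cases.

- No threshold is negative. This happens on $[\max(0,\alpha'_0-\alpha_1),\min(\alpha_0,\alpha'_0)]$, which has length $\ell$. Here $W-2\le2V_4$.
- Exactly one is negative. This happens on the rest of $[\min(0,\alpha'_0-\alpha_1),\max(\alpha_0,\alpha'_0)]$, a set of measure $1-2\ell$. Both sides of the corresponding rectangle are empty. Then $W-2$ is an expression in the definition of $V_3$, based at the opposite cell. So $W-2\le V_3$.
- At least two are negative. Then $W\le2$.

Hence $1-\text{cost}\le2\ell V_4+(1-2\ell)V_3\le\max\{V_3,V_4\}$.

Every expression in $V_3$ is a value of $W-2$, so $0\le V_3\le2V_4$. This gives the last claim. This argument and that of A.1 apply unchanged to finite output sets with counting measure. ∎

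*Example 1.* Write $N_\theta$ for $N(\theta,1)$. Each term of $W$ is a product of two probabilities. Applying $xy\le(x^2+y^2)/2$ and then the Neyman–Pearson lemma gives

$$W\le2\sup_A\{N_\mu(A)^2+N_{-\mu}(A^c)^2\}=2\sup_{t\ge0}\{\Phi(\mu+t)^2+\Phi(\mu-t)^2\}.$$

The derivative in $t$ has the sign of $k(t)=\log\Phi(\mu+t)-\log\Phi(\mu-t)-2\mu t$. We have $k(0)=0$. Also $k'(t)=\lambda(-\mu-t)+\lambda(t-\mu)-2\mu$ increases on $t\ge0$, because $\lambda$ is convex.

So the supremum occurs at $t=0$ or as $t\to\infty$, and $W\le\max\{4\Phi(\mu)^2,2\}$. Half-lines starting at zero attain $4\Phi(\mu)^2$. ∎

### A.4 Proof of Proposition 2

*Part 1.* Take a split of mass one for the finitely many values $\theta(z)$ that lie in $\Theta$. The density $p_z$ is a translate of $p(\cdot-\theta(z))$. The translation in $x$, like $\theta_2(z)$, depends only on $(a,c)$. The translation in $y$, like $\theta_1(z)$, depends only on $(b,c)$.

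Translating the split therefore gives a split of mass one for these genotypes. The construction in A.2 turns it into a loop-free model defined at all genotypes.

*Part 2.* We first construct a probability measure $M$ with

$$M(A)\ge N_\theta(A)^2\quad\text{for all Borel }A\text{ and all }|\theta|\le\kappa. \tag{6}$$

Conditions of this form appear in Border (1991). Let $\nu_\theta$ be $N_\theta$ conditioned on $[0,\infty)$. Let $M$ be the symmetric law whose absolute value has law $\nu_{-\kappa}$.

The hazard of $\nu_\theta$ at $x$ is $\lambda(x-\theta)$. By log-concavity, for $x\ge0$ and $|\theta|\le\kappa$,

$$\frac{\lambda(x+\kappa)}{\lambda(x-\theta)}\le\frac{\lambda(\kappa)}{\lambda(-\theta)}=\frac{3\varphi(\kappa)\Phi(\theta)}{\varphi(\theta)}\le3\Phi(\theta).$$

Integrating the hazards gives $\nu_{-\kappa}(A)\ge\nu_\theta(A)^{3\Phi(\theta)}$ for $A=[x,\infty)$. Since $d\nu_{-\kappa}/d\nu_\theta$ is nonincreasing, the Neyman–Pearson lemma extends this to all $A\subset[0,\infty)$.

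Put $P=\Phi(\theta)$ and $Q=1-P$. Both lie in $[1/3,2/3]$. For a general $A$, let $\alpha$ and $\beta$ be its $N_\theta$-probabilities given a positive and a negative sign. Then

$$N_\theta(A)=P\alpha+Q\beta,\qquad 2M(A)\ge\alpha^{3P}+\beta^{3Q}.$$

Set $w=(1-2P^2)/(4PQ)$ and $w'=(1-2Q^2)/(4PQ)$. These are positive and sum to one. The inequality $1/w\ge3P$ is equivalent to $6P^2-4P+1\ge0$, which always holds. Likewise $1/w'\ge3Q$. So Young's inequality gives $\alpha\beta\le w\alpha^{3P}+w'\beta^{3Q}$. Using also $3P,3Q\le2$, we get

$$2(P\alpha+Q\beta)^2\le(2P^2+4PQw)\alpha^{3P}+(2Q^2+4PQw')\beta^{3Q}=\alpha^{3P}+\beta^{3Q}.$$

This proves (6).

Now take a finite $\Theta$ in the box, and any weights. Conditioning on $\zeta$ and rescaling replace the weights by other weights, so we may assume $e\sim N(0,I_2)$. By (6), $N_{\theta_1}(A)N_{\theta_2}(B)\le\{M(A)+M(B)\}/2$. Therefore

$$E_\theta\max\{s_\theta,t_\theta\}=\int_0^1\{1-N_{\theta_1}(s_\theta\le v)N_{\theta_2}(t_\theta\le v)\}\,dv\ge\frac12\int(s_\theta+t_\theta)\,dM .$$

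Since $\sum_\theta s_\theta=\sum_\theta t_\theta=1$, the cost is at least one. Hence $\Psi(\Theta)=0$.

*Part 3.* Write $p_{k,l}(x,y)=p(x-k,y-l)$ and set

$$p_\theta^\to=\tfrac12(p_{\theta_1,\theta_2}+p_{0,\theta_2}-p_{\theta_1,0}),\qquad p_\theta^\leftarrow=\tfrac12(p_{\theta_1,\theta_2}-p_{0,\theta_2}+p_{\theta_1,0}).$$

Both are positive, because $e^{L\delta}-e^{-L\delta}<1$. They sum to $p(\cdot-\theta)$. The $x$-marginal of the first and the $y$-marginal of the second are half of those of $p$. So they form a split of mass one.

For type $\to$, draw $U_1$ from the $x$-marginal of $p$, and draw $U_2$ independently and uniformly on $(0,1)$. Let $T(\theta_1,\theta_2,U)$ be the $U_2$-quantile of $p^\to_\theta(\cdot\mid U_1)$. Set

$$X=U_1+\sum_{j\notin\mathcal B}\pi_{Xj}\bar G_j,\qquad Y=T(\theta_1,\theta_2,U)+\sum_{j\notin\mathcal A}\pi_{Yj}\bar G_j .$$

For a valid pair, $\theta_2=\beta_{X\to Y}(X-U_1-\sum_{j\notin\mathcal A\cup\mathcal B}\pi_{Xj}\bar G_j)$. Substituting this defines an $f_Y$ that does not involve $G_{\mathcal A}$. We continue it linearly beyond $|\theta_2|\le\delta$.

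Implicit differentiation of the conditional distribution function gives, at the point $(U_1,T)$,

$$\frac{\partial T}{\partial\theta_2}=\frac{p_{\theta_1,\theta_2}+p_{0,\theta_2}}{p_{\theta_1,\theta_2}+p_{0,\theta_2}-p_{\theta_1,0}} .$$

This is positive and equals $2+O(L\delta)$. The other type is symmetric.

*Part 4.* Give the two cells in the row the weights $s=1_{A^c}$ and $s=1_A$, where $A$ attains $T_X$. Do the same with $t$ in the column, and set all other weights to zero. Bounding each maximum by a sum shows that the cost is at most $2-T_X-T_Y$. ∎

### A.5 Proof of Proposition 3

For each row of $\Theta$, draw $a$ from the law of $G_{\mathcal A}$ given that row's window for $\theta_2(G)$. For each column, draw $b$ in the same way. Draw one pair $(c,u)$. Make all draws independently. Since the variants are independent, the genotype assembled at each $\theta\in\Theta$ has the conditional law in (4).

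If $u\in\mathcal U_\to$, then $\tilde X$ is constant along each row. The sum of the maxima is then at least $\sum_\theta s_\theta(\tilde X)=\sum_R\alpha_R=1$. If $u\in\mathcal U_\leftarrow$, use the columns instead. Taking expectations gives $D\le0$.

For (5), condition on $(c,u)$. In a loop-free additive model, and also in (2), we can write

$$X=X_1(a)+X_2(b)+\text{const},\qquad Y=Y_1(a)+Y_2(b)+\text{const}.$$

In both cases $X_1$ and $Y_2$ do not depend on $(c,u)$. The scores are centred and independent, so

$$E[XYS_{\mathcal A}S_{\mathcal B}\mid c,u]=E[X_1S_{\mathcal A}]\,E[Y_2S_{\mathcal B}]+E[X_2S_{\mathcal B}\mid c,u]\,E[Y_1S_{\mathcal A}\mid c,u].$$

The first product equals $E[XS_{\mathcal A}]E[YS_{\mathcal B}]$. Without a loop, $X_2$ or $Y_1$ is constant, so the second product vanishes. In (2), $X_2=\theta_1$ and $Y_1=\theta_2$, so it equals $\sigma_1\sigma_2$. ∎

### A.6 Proof of Theorem 3 and Remark 1

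*Properties of $I$.* By Proposition 2(4), the cross $\{(\pm\mu,0),(0,\pm\mu)\}$ has positive index for large $\mu$. So $I$ is finite. It is nonincreasing in each $\sigma_i$ and homogeneous of degree $-2$, and hence continuous on $(0,\infty)^2$. It is positive whenever a neighbourhood of the origin is silent, as in Proposition 2(2) and 2(3).

In the Gaussian case, the cross works as soon as $\mu>\Phi^{-1}(3/4)$. We may also take $\tau_i^2=1-|\rho|$. Thus $\kappa^2(1-|\rho|)/2\le h^2I(h,h)\le\Phi^{-1}(3/4)^2/2$.

*Large deviations.* Take any sequence of candidate pairs with $\sigma/h\to\bar\sigma\in[1,K]^2$. The summands of $\theta(G)/h^2$ are independent, centred and uniformly $o(1)$. So for every $v\in\mathbb R^2$,

$$h^2\log E\exp\{v^\top\theta(G)/h^2\}\to\tfrac12(v_1^2\bar\sigma_1^2+v_2^2\bar\sigma_2^2).$$

The limit is finite and differentiable. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $h^2\log\Pr(\theta(G)\in O)$ has lower limit at least $-\inf_OJ_{\bar\sigma}$ for open $O$. For closed $O$, its upper limit is at most $-\inf_OJ_{\bar\sigma}$. Every sequence of candidate pairs has a subsequence of this kind, so the bounds below are uniform over $\mathcal F$.

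*Lower bound.* Take a pair attaining $I^*$. The set $\{J_\sigma<I^*\}$ is silent by the definition of $I$. By Proposition 2(1), there is a null law $Q$ that agrees with the alternative $P$ whenever $\theta(G)$ lies in this set. Using the continuity of $I$,

$$\mathrm{TV}(P^n,Q^n)\le n\Pr\{J_\sigma(\theta(G))\ge I^*\}\le n\exp\{-I^*+o(h^{-2})\}.$$

A successful test needs this distance to be at least $1/3$.

For Remark 1, use the silent square $[-\kappa,\kappa]^2$ instead. Each $\theta_i(G)$ is then a weighted sum of independent signs. By Hoeffding's inequality, $\theta(G)$ leaves the square with probability at most $4\exp(-\kappa^2/2h^2)$.

*Upper bound.* Fix $\epsilon>0$. For each $\bar\sigma\in[1,K]^2$, choose a finite $\Theta$ with positive index and $\max_\Theta J_{\bar\sigma}<I(\bar\sigma)+\epsilon$. The same set works in a neighbourhood of $\bar\sigma$. By compactness, a fixed finite list of sets covers $[1,K]^2$.

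Choose $\Delta>0$ and weights of cost at most $1-3\Delta$ for every set in the list. Translation is continuous in $L^1$. So there is $\delta>0$ such that $|\Theta|\,\|p(\cdot-v)-p\|_1\le\Delta$ for all listed $\Theta$ and all $\|v\|_\infty<\delta$.

Assign to each candidate pair a listed set that works for its $\sigma/h$. Under $P$, all pairs have $D\ge2\Delta$. Under any null model, some pair has $D\le0$, by Proposition 3. We use the threshold $\Delta$.

Every conditioning event in (4) has probability at least $\exp\{-I^*-(\epsilon+o(1))h^{-2}\}$. There are at most $C3^g$ such events. Take

$$n=\big\lceil C'g\exp\{I^*+2\epsilon h^{-2}\}\big\rceil,$$

with $C'$ large. By Chernoff's bound, every event then contains at least a large constant times $g$ observations, with probability at least $5/6$. Given this, Hoeffding's inequality and a union bound show that all estimates of $D$ have error below $\Delta$, with probability at least $5/6$.

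Both error probabilities are therefore at most $1/3$. Since $\log g=o(h^{-2})$ and $\epsilon$ is arbitrary, the theorem follows. ∎

### A.7 Proof of Theorem 4

*Part 1.* Each score has variance one and independent, centred, uniformly bounded summands. So its eighth moment is bounded. The eighth moments of $X$ and $Y$ are bounded under both hypotheses. By Hölder's inequality, the three variables averaged in (5) have bounded second moments.

A median of means estimates a mean to within $C\sqrt{\mathrm{Var}\cdot\log(1/\epsilon)/n}$ with probability $1-\epsilon$, provided $n\ge C\log(1/\epsilon)$ (Lugosi and Mendelson, 2019). By a union bound, $n=Ch^{-4}\log(2|\mathcal F|)$ samples estimate every $D_{\rm add}$ to within $h^2/3$, with probability at least $2/3$. By Proposition 3, the threshold $h^2/2$ separates the hypotheses.

*Part 2.* Let $Q$ be the law (3). It belongs to the restricted null, because the direct effects of the valid variants are the same in both types.

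Given $G$, put $t=\theta_1^2/\tau_1^2+\theta_2^2/\tau_2^2$. If $\zeta=0$, direct integration gives $\chi^2(Q\|P)=\cosh t-1$. Adding $\zeta$ cannot increase this divergence. So the conditional squared Hellinger distance is at most $\min\{2,\cosh t-1\}\le2t^2$.

Since $Et^2\le Ch^4$, we obtain $\mathrm{TV}(P^n,Q^n)^2\le Cnh^4$.

*Part 3.* The upper bound follows from Part 1 and $|\mathcal F|\le3^g$. For the lower bound, we apply the second moment method to a random null model.

*The null models.* Let $\mathcal A_0$ and $\mathcal B_0$ be the two groups of valid variants in (2). Divide each into blocks of size $r$, and mark one variant per block, independently and uniformly. Put $\xi_j=1-r$ for marked variants and $\xi_j=1$ otherwise. Define

$$d_1=\sum_{j\in\mathcal B_0}\xi_j\pi_{Xj}\bar G_j,\qquad d_2=\sum_{j\in\mathcal A_0}\xi_j\pi_{Yj}\bar G_j .$$

The variances $v_i=\operatorname{Var}d_i\asymp h^2$ do not depend on $\xi$. Let $Q_\xi$ be the law given by

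$$(X,Y)=(\pi_X^\top\bar G,\ \pi_Y^\top\bar G)+\omega(-d_1,d_2)+e',\qquad e'\sim N\big(0,\operatorname{diag}(1-v_1,1-v_2)\big).$$

As in Observation 1, this model is loop-free, and the unmarked variants are valid and additive. Its eighth moments are bounded. So it belongs to the restricted null.

*Overlap of likelihood ratios.* Gaussian integration gives

$$\int\frac{dN(\sqrt v\,x,\,1-v)\ dN(\sqrt v\,x',\,1-v)}{dN(0,1)}=F_v(x,x'):=\frac1{\sqrt{1-v^2}}\exp\frac{2vxx'-v^2(x^2+x'^2)}{2(1-v^2)} .$$

This is Mehler's kernel $\sum_{m\ge0}v^mH_m(x)H_m(x')$, where the $H_m$ are the orthonormal Hermite polynomials.

Let $L_\xi=dQ_\xi/dP$, and let $\xi'$ be a second marking. Write $Z_i=d_i/\sqrt{v_i}$ and $Z'_i=d'_i/\sqrt{v_i}$. The two groups of variants are independent, so

$$E_P[L_\xi L_{\xi'}]=\frac12\sum_{s=\pm1}\ \prod_{i=1}^2E\,F_{v_i}(Z_i,sZ'_i).$$

Let $R_i$ be the correlation of $Z_i$ and $Z'_i$. If they were jointly Gaussian, the Hermite expansion would give $EF_{v_i}(Z_i,sZ'_i)=(1-sv_iR_i)^{-1}$.

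To compare with this case, replace the $k$ centred variants by Gaussians one at a time (Lindeberg's method). The first three moments match, and each summand has scale $O(k^{-1/2})$. The exponent of $F_v$ is $v$ times a quadratic form with bounded coefficients. Hence every fourth derivative of $F_v$ at $w\in\mathbb R^2$ is at most

$$Cv^2(1+\|w\|)^4\exp(Cv\|w\|^2)$$

in absolute value. All the intermediate sums are uniformly sub-Gaussian. So, for small $h$, each replacement changes the expectation by at most $Cv^2/k^2$. Therefore

$$EF_{v_i}(Z_i,sZ'_i)=(1-sv_iR_i)^{-1}+O(h^4/k).$$

The terms linear in $s$ cancel on averaging. This leaves

$$0\le E_P[L_\xi L_{\xi'}]\le1+Ch^4(R_1^2+R_2^2+1/k).$$

*Averaging over markings.* For independent $\xi$ and $\xi'$, each $R_i$ is an average of $k/r$ independent block terms. A term equals $1$ with probability $1/r$ and $-1/(r-1)$ otherwise. The terms are centred and bounded, so $\sqrt k\,R_i$ is uniformly sub-Gaussian. Consequently,

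$$1+\chi^2\big(E_\xi Q_\xi^n\,\|\,P^n\big)\le E\exp\{Cnh^4(R_1^2+R_2^2+1/k)\}\le\tfrac{10}{9}$$

whenever $n\le ckh^{-4}$, for a small enough $c>0$. The total variation distance is then at most $1/6$, so no test succeeds. ∎
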